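\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gs}{\gamma^{\ast}}
\newtheorem{proposition}{Proposition}

\title{The Stability Limit of Zeroth-Order Momentum:\\
One Energy, Both Sides of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum descent on a quadratic, with each gradient estimated along one random sign vector, has a sharp mean-square stability limit $\gs$. Its second moments vanish below $\gs$, diverge above it, and can rest on an explicit noise floor only at $\gs$. \citet{kyo2026} derives this from a system of renewal equations and the Perron root of their mass matrix. We give a shorter, elementary proof. An explicit quadratic energy in two consecutive errors changes at each step by a constant times the mean squared gradient, and that constant has the sign of $\gamma - \gs$. The floor, the contraction and the divergence each follow in a few lines, for every momentum in $[0,1)$ and with no eigenvalue computed. The same energy covers Hadamard-rotated Hessians, Gaussian directions and Adam's bias correction.
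\end{abstract}

\section{Introduction}
\label{sec:intro}

A gradient estimated from two loss values carries noise as large as the gradient itself, and this noise passes the error of each coordinate on to all the others. The largest stable step therefore depends on the whole spectrum of the Hessian. \citet{kyo2026} uses that step to forecast precision walls of zeroth-order Adam and to set Adam's denominator constant. The forecasts rest on the paper's one theorem, its Proposition~1, which gives the stability limit and the noise floor in closed form.

Without momentum the theorem has a very short proof, which Kyo includes: one step changes the expected loss by a fixed multiple of the mean squared gradient. With momentum the loss can oscillate, and that argument fails. The proofs we know for this and neighbouring models turn instead to renewal equations \citep{kyo2026,wang2026}, generating functions \citep{velikanov2023} or the Krein--Rutman theorem \citep{song2026}.

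Our main result is that the short argument works at every momentum once the loss is replaced by a suitable energy. The energy is obtained by adding two one-line moment updates so that their cross terms cancel. The proof uses no lemma from the papers above.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the theorem and the identity behind it, and Appendix~\ref{app:main} contains the whole proof. Section~\ref{sec:more} gives two extensions, which that proof does not need. Discussion, related work and limitations follow.

\section{Problem and Moments}
\label{sec:setup}

\textbf{The problem.}
The loss is $\frac12 e^\top H e$, where $e \in \R^d$ is the error and $H = \mathrm{diag}(\lambda_i)$ with all $\lambda_i > 0$. Each step draws $z$ uniformly from $\{\pm1\}^d$, independently of the past. The symmetric difference quotient of the loss along $z$ is exactly $a = z^\top H e$, and the gradient estimate is $g = az$. Since $\E[z_i z_j] = \delta_{ij}$ and $z_i^2 = 1$,
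\begin{equation}
\label{eq:oracle}
\E[g_i \mid \text{past}] = \lambda_i e_i, \qquad \E[g_i^2 \mid \text{past}] = \|He\|^2 .
\end{equation}

\textbf{The method.}
A prime denotes the value one step later. For $\beta \in [0,1)$ and deterministic steps $\gamma_t > 0$,
\begin{equation}
\label{eq:method}
m' = \beta m + (1-\beta) g, \qquad e' = e - \gamma_t m' .
\end{equation}
A \emph{start} is any square-integrable pair $(e_0, m_0)$; Adam uses $m_0 = 0$. Adam's bias correction is a deterministic factor, which we include in $\gamma_t$. A \emph{constant step} means $\gamma_t \equiv \gamma$, as in Kyo's derivation, where that factor is set to $1$. Section~\ref{sec:more} restores it.

\textbf{The moments.}
Write
\[
A_i = \E[e_i^2], \quad B_i = \E[e_i m_i], \quad C_i = \E[m_i^2], \quad
G^2 = \sum_i \lambda_i^2 A_i, \quad N = \sum_i (A_i + C_i).
\]
As $2|B_i| \le A_i + C_i$, the total $N$ measures the size of the moment vector $(A_i, B_i, C_i)_i$. Moment vectors span $\R^{3d}$: take $(e_i, m_i) = (1,0)$, $(0,1)$ or $(1,1)$ in one coordinate and zero elsewhere.

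\section{Main Result: One Energy Sets the Limit}
\label{sec:main}

The following is Proposition~1 of \citet{kyo2026}, with the rates and the admissible starts made explicit.

\begin{proposition}
\label{prop:main}
Let $\beta \in [0,1)$ and $\kappa = \beta/(1+\beta)$. For every deterministic sequence of steps, the moments $(A_i, B_i, C_i)_i$ satisfy an exact closed linear recursion. The equation
\begin{equation}
\label{eq:root}
\Phi(\gamma) := \sum_i w_i = 1, \qquad w_i := \frac{\gamma \lambda_i}{2(1 + \kappa\gamma\lambda_i)},
\end{equation}
has a unique positive root $\gs$, equal to $2/\mathrm{tr}\,H$ when $\beta = 0$. At a constant step $\gamma$:
\begin{enumerate}
\item[(a)] A stationary state with $G > 0$ exists if and only if $\gamma = \gs$, and every such state has
\begin{equation}
\label{eq:floor}
A_i = \frac{\gs G^2}{2\lambda_i (1 + \kappa\gs\lambda_i)} .
\end{equation}
\item[(b)] If $\gamma < \gs$, the moments tend to zero geometrically from every start.
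\item[(c)] If $\gamma > \gs$, $G_0 > 0$, and either $m_0 = 0$ or $d \ge 2$, then $N_t \to \infty$ geometrically and no $A_i$ stays bounded.
\end{enumerate}
In particular, the recursion has spectral radius below $1$ for $\gamma < \gs$ and above $1$ for $\gamma > \gs$.
\end{proposition}

Some condition on the start is necessary in (c). The zero start never moves. When $d = 1$ the method is a deterministic two-term recurrence whose characteristic roots multiply to $\beta$, so for $\beta > 0$ a specially chosen $m_0$ gives a decaying run even above $\gs$.

\textbf{The energy.}
Appendix~\ref{app:main} proves Proposition~\ref{prop:main} as follows. Put $h = (1-\beta)\gamma$, and let $y = e + \gamma m$, which is the error one step earlier. Give coordinate $i$ the energy
\begin{equation}
\label{eq:energy}
W_i = \frac{w_i}{h^2}\, V_i, \qquad
V_i = \E\bigl[(e_i - \beta y_i)^2 + 2\kappa h \lambda_i\, e_i y_i\bigr].
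\end{equation}
One step changes it, and the total $W = \sum_i W_i$, by
\begin{equation}
\label{eq:balance}
\boxed{\;W_i' - W_i = w_i G^2 - \lambda_i^2 A_i, \qquad W' - W = (\Phi - 1)\, G^2 .\;}
\end{equation}
Each coordinate loses its own contribution to $G^2$ and receives the fraction $w_i$ of the whole. The limit is the step at which these fractions add up to one, and the floor is the state in which every coordinate receives what it loses. Below the limit $W$ is nonnegative, so $\sum_t G_t^2$ is finite. Above it, a positive $W$ grows by at least a fixed factor every two steps.

\textbf{What is new.}
The threshold and the floor are known. Our contribution is the proof through \eqref{eq:balance}, which we have not seen used for this threshold at $\beta > 0$. At $\beta = 0$, $W$ is the expected loss divided by $\gamma$, and the second identity in \eqref{eq:balance} is Kyo's.

\section{Rotated Hessians, Gaussian Directions, and Bias Correction}
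\label{sec:more}

Appendix~\ref{app:more} proves both statements of this section.

\textbf{Other direction laws.}
Kyo's derivation also treats sign vectors when $H = Q\,\mathrm{diag}(\lambda_i)\,Q^\top$ and $Q$ is orthogonal with all entries $\pm d^{-1/2}$. For this Hadamard case assume $d > 2$ and put $p = 1 - 2/d$. For standard Gaussian $z$ and any positive definite $H$, put $p = 1$. In both cases take moments in the eigenbasis of $H$.

\begin{proposition}
\label{prop:rot}
In either case let $\gs$ be the unique root in $(0, (1+\beta)/\lambda_{\max})$ of
\[
\sum_i \tilde w_i = 1, \qquad \tilde w_i := \frac{p\,\gamma\lambda_i}{2\,(1 - \gamma\lambda_i/(1+\beta))} .
\]
At a constant step, stationary moments with $G > 0$ require $\gamma = \gs$ and $\lambda_i^2 A_i = \tilde w_i G^2$. Below $\gs$, $N_t \to 0$ from every start. Above $\gs$, $N_t \to \infty$ whenever $m_0 = 0$ and $G_0 > 0$.
\end{proposition}

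The Gaussian case recovers, for positive definite $H$, the mean-square thresholds in Theorems~1 and~2 of \citet{song2026}, whose step $\eta$ is our $h$.

\textbf{Bias correction.}
Back in the model of Section~\ref{sec:setup}, keeping Adam's correction factor does not move the limit.

\begin{proposition}
\label{prop:bias}
Let $\gamma_t = \gamma/(1 - \beta^{t+1})$ for $t \ge 0$, let $m_0 = 0$ and $G_0 > 0$, and let $\gs$ solve \eqref{eq:root}. Then $N_t \to 0$ if $\gamma < \gs$, and $N_t \to \infty$ if $\gamma > \gs$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

\textbf{What the proof removes.}
Table~\ref{tab:compare} sets the two derivations side by side. Kyo's first solves for the stationary state. It then expresses each moment through its whole history, applies a stability criterion for matrix renewal equations, and checks that the resulting threshold is the stationary one. In ours the two thresholds agree because both are read from \eqref{eq:balance}, an identity about a single step.

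\begin{table}[ht]
\centering
\small
\caption{The steps of the two derivations at $\beta > 0$.}
\label{tab:compare}
\begin{tabular}{@{}p{0.17\textwidth}p{0.46\textwidth}p{0.30\textwidth}@{}}
\toprule
Task & \citet{kyo2026} & Appendix~\ref{app:main} \\
\midrule
Floor & Solve the stationary moment equations & Set $W_i' = W_i$ \\
One coordinate & Spectral radius of a $2 \times 2$ matrix; total mass of its squared impulse response & Write $V_i$ as two squares \\
Coupling & Unroll into $d$ coupled renewal equations & Sum over $i$ \\
Threshold & Renewal criterion; Perron eigenvector; monotonicity of the Perron root & Sign of $\Phi - 1$ \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Large steps.}
The impulse-response masses are finite only while $\gamma\lambda_{\max} < 2(1+\beta)/(1-\beta)$, the limit of deterministic momentum, so a proof built on them must treat larger steps separately. Our divergence argument needs only $W_0 > 0$ and covers all $\gamma > \gs$ at once.

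\textbf{An exact total.}
Below the limit $W_t \to 0$, so summing \eqref{eq:balance} gives $\sum_{t \ge 0} G_t^2 = W_0/(1 - \Phi)$.

\section{Related Work}
\label{sec:related}

\textbf{Exact mean-square thresholds.}
The closest work is \citet{kyo2026}, from which we take the statement, the recursion \eqref{eq:rec}, the Hadamard fourth moment and the argument at $\beta = 0$. The threshold appears earlier, in other variables, in the study of minibatch SGD by \citet{velikanov2023}. The coordinates $\sqrt{\lambda_i}\,e_i$ follow their spectrally expressible model with $\tau_1 = \tau_2 = 1$, unit noise amplitude and learning rate $h$, and their $\widetilde U(1)$ is then our $\Phi$. They locate the first singularity of a generating function, assuming deterministic stability. \citet{song2026} obtain zeroth-order thresholds by applying the Krein--Rutman theorem to a covariance operator, and \citet{wang2026} use a renewal kernel for momentum in kernel regression. \citet{everett2026} find the exact limit for isotropic least squares, where a single $2 \times 2$ moment matrix suffices. \citet[Appendix~F]{cai2026} give an exact test for a general momentum recurrence with symmetric noise, in terms of a stability quotient. \citet{liu2020} derive the stationary covariance of momentum SGD at a finite step.

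\textbf{Energies for momentum.}
The ingredients of \eqref{eq:energy} are classical. That $e - \beta y$ moves by plain gradient steps is the device of \citet{ghadimi2015}. \citet{orvieto2023} adds a gradient cross term to a square of this kind for deterministic heavy ball on quadratics. The form inside $V_i$ solves a discrete Lyapunov equation for one noiseless coordinate, and deducing instability from an increasing form that is positive somewhere goes back to Lyapunov and Chetaev. Energy balances are also a standard tool for adaptive filters \citep{sayed2003}. We combine these ideas with the weights $w_i$, under which the drift and the noise both become multiples of $G^2$.

\section{Limitations}
\label{sec:limitations}

\begin{enumerate}
\item \textbf{Deterministic steps.} Like the original proposition, ours does not cover Adam's random normalizer. We prove nothing about the mean-field passage to $\varepsilon^\ast$ in \citet{kyo2026} or about the walls measured there.
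\item \textbf{General rotations.} For sign vectors and an arbitrary eigenbasis the diagonal moments need not close, and our energy does not apply.
\item \textbf{Rates.} We show that decay and growth are geometric but do not find their exponents.
\item \textbf{Comparison.} Only Kyo's proof is compared step by step. For the other papers we rely on the authors' descriptions of their methods, and for \citet{cai2026} on an excerpt.
\end{enumerate}

{\small
\begin{thebibliography}{99}
\bibitem[Cai et~al.(2026)]{cai2026}
Y.~Cai, H.~Wen, H.~Huang, D.~Liu, Y.~Ma and K.~Lyu. Does LLM pre-training typically occur at the edge of stability? arXiv:2610.36778, 2026.
\bibitem[Everett and Paquette(2026)]{everett2026}
K.~Everett and E.~Paquette. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961, 2026.
\bibitem[Ghadimi et~al.(2014)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457, 2014.
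\bibitem[Kyo(2026)]{kyo2026}
L.~Kyo. Breaking precision walls in first-, second-, and zeroth-order optimizers: One constant, set in advance. arXiv:2611.10730, 2026.
\bibitem[Liu et~al.(2020)]{liu2020}
K.~Liu, L.~Ziyin and M.~Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636, 2020.
\bibitem[Orvieto(2023)]{orvieto2023}
A.~Orvieto. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.
\bibitem[Sayed et~al.(2003)]{sayed2003}
A.~H. Sayed, T.~Y. Al-Naffouri and V.~H. Nascimento. Energy conservation in adaptive filtering. In \emph{Nonlinear Signal and Image Processing: Theory, Methods, and Applications}, pages 1--35. CRC Press, 2003.
\bibitem[Song et~al.(2026)]{song2026}
M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach and S.~Oh. Zeroth-order optimization at the edge of stability. \emph{ICML}, 2026. arXiv:2604.14669.
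\bibitem[Velikanov et~al.(2023)]{velikanov2023}
M.~Velikanov, D.~Kuznedelev and D.~Yarotsky. A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta. \emph{ICLR}, 2023. arXiv:2206.11124.
\bibitem[Wang et~al.(2026)]{wang2026}
J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
\end{thebibliography}
}

\appendix

\section{Derivation of Proposition~\ref{prop:main}}
\label{app:main}

\textbf{The recursion and the root.}
Expanding \eqref{eq:method} with \eqref{eq:oracle}, and writing $X_i = \E[e_i m_i']$, gives the closed recursion
\begin{equation}
\label{eq:rec}
\begin{aligned}
X_i &= \beta B_i + (1-\beta)\lambda_i A_i, &\qquad
C_i' &= \beta^2 C_i + 2\beta(1-\beta)\lambda_i B_i + (1-\beta)^2 G^2, \\
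B_i' &= X_i - \gamma_t C_i', &
A_i' &= A_i - 2\gamma_t X_i + \gamma_t^2 C_i' .
\end{aligned}
\end{equation}
At $\beta = 0$, $\Phi = \gamma\,\mathrm{tr}\,H/2$. Otherwise $\Phi$ increases continuously and strictly from $0$ to $d/(2\kappa) > 1$. So $\gs$ exists and is unique, and $\Phi - 1$ has the sign of $\gamma - \gs$.

\textbf{The balance.}
Take a constant step, fix a coordinate and drop its index. With $y = e + \gamma m$ and $h = (1-\beta)\gamma$, the update \eqref{eq:method} reads
\[
y' = e, \qquad e' - \beta y' = e - \beta y - h g .
\]
By \eqref{eq:oracle}, the moments $P = \E[(e - \beta y)^2]$ and $R = \E[ey]$ therefore change by
\begin{align}
P' - P &= h^2 G^2 - 2h\lambda\,(A - \beta R), \label{eq:P} \\
R' - R &= (1 + \beta - h\lambda)\,A - (1+\beta)\,R . \label{eq:R}
\end{align}
Add $2\kappa h\lambda$ times \eqref{eq:R} to \eqref{eq:P}. Since $\kappa(1+\beta) = \beta$, the terms in $R$ on the right cancel, and $V = P + 2\kappa h\lambda R$ satisfies
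\begin{equation}
\label{eq:V}
V' - V = h^2 G^2 - 2h\lambda\,(1 - \beta + \kappa h\lambda)\,A = h^2\bigl(G^2 - \lambda^2 A / w\bigr).
\end{equation}
Multiplying by $w/h^2$, and then summing over coordinates, proves \eqref{eq:balance}. For the sign of $V$, put $r = h\lambda/(2(1+\beta)) > 0$. Then $2\kappa h\lambda = 4\beta r$ and $r = (\frac12 - \kappa)\gamma\lambda$, so
\begin{equation}
\label{eq:squares}
V = (1-r)\,\E[(e - \beta y)^2] + r\,\E[(e + \beta y)^2], \qquad 1 - r = (1 - w)(1 + \kappa\gamma\lambda).
\end{equation}
Thus $w \le 1$ implies $r \le 1$ and $V \ge 0$.

\textbf{(a) At the limit.}
Each $W_i$ is linear in $(A_i, B_i, C_i)$, and moment vectors span $\R^{3d}$, so \eqref{eq:balance} is an identity of the recursion on all of $\R^{3d}$. At a stationary state it gives $\lambda_i^2 A_i = w_i G^2$ and $(\Phi - 1)G^2 = 0$. If $G > 0$, this means $\gamma = \gs$ and \eqref{eq:floor}.

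Conversely, at $\gs$ every $w_i \le 1$, so $|1 - 2r_i| \le 1$. Take a centered start with $\E[e_i^2] = \E[y_i^2] = w_i/\lambda_i^2$ and correlation $1 - 2r_i$ between $e_i$ and $y_i$; then $G = 1$. One step preserves $\E[y_i^2]$ because $y' = e$, preserves $R_i$ by \eqref{eq:R}, and preserves $V_i$ by \eqref{eq:V}. These three numbers determine $(A_i, B_i, C_i)$, so the state is stationary.

\textbf{(b) Below the limit.}
If $\Phi < 1$, every $w_i < 1$, so $W_t \ge 0$ at all times $t$. Summing \eqref{eq:balance} over time gives
\[
(1 - \Phi) \sum_{t \ge 0} G_t^2 \le W_0 .
\]
Hence $e_t \to 0$ in mean square, and so does $m_t = (e_{t-1} - e_t)/\gamma$. This holds for a spanning set of moment vectors, so the powers of the matrix of \eqref{eq:rec} tend to zero. Its spectral radius is therefore below $1$, and the decay is geometric.

\textbf{(c) Above the limit.}
If $\Phi > 1$, then $W_t$ is nondecreasing. For $t \ge 1$ it is the mean of a fixed quadratic form in $(e_t, e_{t-1})$, so $W_t \le K(G_t^2 + G_{t-1}^2)$ for a constant $K > 0$. By \eqref{eq:balance},
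\[
W_{t+1} - W_{t-1} = (\Phi - 1)(G_t^2 + G_{t-1}^2) \ge \frac{\Phi - 1}{K}\, W_t \ge \frac{\Phi - 1}{K}\, W_{t-1}.
\]
So once $W$ is positive it grows geometrically, and so does $N$, a fixed multiple of which bounds $W$. If $m_0 = 0$, then $y_0 = e_0$, and \eqref{eq:energy} with $G_0 > 0$ gives $W_0 > 0$.

For $d \ge 2$ and any $m_0$, run two copies that share the start and all sign vectors except the first, which they draw independently. By linearity their difference follows \eqref{eq:method} from time $1$. At that time it has $y = 0$ and, by \eqref{eq:oracle}, $\E\|e\|^2 = 2h^2(d-1)G_0^2 > 0$, so its energy is positive. Its total second moment thus grows geometrically, and that total is at most $4N_t$.

Finally, if some $A_i$ stayed bounded, so would $W_i$, then $G$ by the first identity in \eqref{eq:balance}, and then $N$, a contradiction. \qed

\section{Derivations of Propositions~\ref{prop:rot} and~\ref{prop:bias}}
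\label{app:more}

\textbf{Proposition~\ref{prop:rot}.}
For fixed $v$, a unit vector $q$ and a uniform sign vector $z$, expanding the product gives
\[
\E[(z^\top v)^2 (z^\top q)^2] = \|v\|^2 + 2(q^\top v)^2 - 2\sum_j q_j^2 v_j^2 .
\]
For Gaussian $z$ the last term is absent. Take $v = He$ and let $q$ be the $i$th eigenvector. In the eigenbasis we get $\E[g_i^2] = pG^2 + 2\lambda_i^2 A_i$, while the conditional mean of $g_i$ is still $\lambda_i e_i$. This second moment replaces $G^2$ in \eqref{eq:rec} and \eqref{eq:P}, so \eqref{eq:V} becomes
\[
V_i' - V_i = h^2\bigl(pG^2 - u_i \lambda_i^2 A_i\bigr), \qquad
u_i = \frac{1}{w_i} - 2 = \frac{2}{\gamma\lambda_i} - \frac{2}{1+\beta}.
\]
If $\gamma\lambda_{\max} < 1 + \beta$, every $u_i > 0$, so $w_i < 1$, $V_i \ge 0$ and $\tilde w_i = p/u_i$. The energies $W_i = V_i/(h^2 u_i)$ satisfy \eqref{eq:balance} with $\tilde w_i$ in place of $w_i$, and $\sum_i \tilde w_i$ increases from $0$ to $\infty$ on this range. The first paragraphs of (a), (b) and (c) apply unchanged.

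Otherwise some $u_i \le 0$, and $V_i' - V_i \ge h^2 p\,G^2$. This excludes stationary moments with $G > 0$. From $m_0 = 0$ and $G_0 > 0$, $V_i$ is nonnegative at time $0$ and positive at time $1$, and the growth argument of (c) applies to $V_i$ in place of $W$. \qed

\medskip
\noindent\textbf{Proposition~\ref{prop:bias}.}
At $\beta = 0$ the step is constant, so let $\beta > 0$. Let $T_t$ and $T$ be the matrices of \eqref{eq:rec} at steps $\gamma_t$ and $\gamma$, so that $T_t \to T$. If $\gamma < \gs$, then $\|T\| < 1$ in some operator norm by (b), and the claim follows. Let $\gamma > \gs$, and define $W$ and $r_i$ with the limiting step $\gamma$.

Suppose first that every $r_i \le 1$, so $W \ge 0$ by \eqref{eq:squares}. For a nonzero moment vector $x$,
\[
W(T^2 x) - W(x) = (\Phi - 1)\bigl(G^2(x) + G^2(Tx)\bigr) > 0,
\]
because $e = 0$ gives $e' = -\gamma\beta m$. The moment vectors with $N = 1$ form a compact set. Hence there is $\delta > 0$ with $W(T_{t+1}T_t x) \ge W(x) + \delta N(x)$ for all moment vectors $x$ and all large $t$. The moment vector of the run never vanishes, since $e' = m' = 0$ forces $e = 0$, then $g = 0$, then $m = 0$. So $W_t$ is eventually positive. As a fixed multiple of $N$ bounds $W$, both then grow geometrically.

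Suppose instead that some $r_i > 1$. With $b_t = \beta(1 - \beta^t)/(1 - \beta^{t+1}) \in [0, \beta]$ and $e_{-1} = 0$, the method reads
\[
e_{t+1} = (1 + b_t)\,e_t - b_t\, e_{t-1} - \gamma(1 - b_t)\,g_t ,
\]
and $\gamma\lambda_i(1 - b_t) \ge 2r_i(1 + b_t)$. Let $n_t$ be the $L^2$ norm of coordinate $i$ of $e_t$. Conditioning on the past does not increase this norm, so the triangle inequality gives
\[
n_{t+1} \ge (2r_i - 1)(1 + b_t)\,n_t - b_t\, n_{t-1}.
\]
By induction $n_{t+1} \ge (2r_i - 1)\,n_t \ge n_t$. Either $n_0 > 0$ or $n_1 = \gamma G_0 > 0$, so $n_t \to \infty$. \qed

\end{document}
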